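\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbf{D}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A classification of circular families closed under marginalization and conditioning on discrete and continuous tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model for a pair of directions is easiest to interpret and simulate when its marginal and conditional distributions stay in one circular family. The bivariate wrapped Cauchy distribution has this property on the continuous torus, and the bivariate wrapped geometric distribution has a weighted form of it on a discrete torus. We determine which families allow it. The candidates are all rotation-equivariant two-parameter families that pass analytically, with nonzero Fisher information, through the uniform distribution. No functional form or reflection symmetry is assumed, and the model is only asked to allow weak dependence between freely chosen marginals. Closure under conditioning alone forces a Jones--Pewsey family, possibly with a complex shape parameter. When the marginals are included, exactly two families remain on the continuous torus: the cardioid and the wrapped Cauchy. On a discrete torus with at least seven directions per circle only the cardioid remains, whatever positive weights are attached to the directions. The bivariate wrapped Cauchy model therefore has no discrete counterpart in this class. Without weights, the maximal correlation of a closed model for two 16-point compass readings is below $0.721$.
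\end{abstract}

\section{Introduction}\label{sec1}

Pairs of angles occur in meteorology, structural biology and neuroscience; see \citet{MardiaJupp} for general background. When the angles are measured exactly, an observation is a point of the torus. When they are reported in compass categories, as wind directions often are, it is a point of a finite grid on the torus.

In either setting one would like a model that behaves as the bivariate normal distribution does on the plane. Each variable should follow a circular distribution with a location and a concentration. Observing the other variable should change these two parameters and nothing else. A further parameter should introduce dependence, starting from independence, for any choice of the marginals. We call such a model \emph{closed}.

Many continuous models have been proposed, and most are not closed. The bivariate von Mises distribution of \citet{Mardia1975} and its Sine and Cosine submodels \citep{Singh,MTS} have von Mises conditionals, but their marginals are in general not von Mises. The bivariate wrapped normal distribution has the opposite defect. Circulas \citep{JPK} give any desired marginals without controlling the conditionals. Multivariate trigonometric sums are closed under conditioning \citep{FD}, and the factor circulas of \citet{CLC} under marginalization. The prominent exception is the model of \citet{KatoPewsey}, built from a distribution of \citet{Kato2009}, whose marginals and conditionals are all wrapped Cauchy. \citet{KLLM} give a trivariate version.

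The discrete literature is more recent. \citet{MardiaSriram} study univariate families obtained by restricting a density to a grid or by integrating it over arcs. \citet{DJM} work directly on a discrete torus. Their bivariate wrapped geometric (BWG) distribution and its generalized form multiply two geometric weights by the factor $1+\rho\cos(\theta_1-\delta\theta_2)$, where the angles are measured from their centres and $\delta=\pm1$. Every marginal and conditional distribution is then a geometric weight times a cardioid. The authors compare their fits with those of discretized wrapped Cauchy and von Mises models. Their construction raises a question: could another factor, perhaps one modelled on the wrapped Cauchy, keep this closure on the grid while allowing stronger dependence? It is equally natural to ask whether the model of Kato and Pewsey is one of many on the continuous torus.

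The theory of conditional specification \citep{ArnoldStrauss,ACS} finds the joint distributions whose conditionals lie in \emph{given} families. In our questions the families are the unknowns, and each involves arbitrary functions. We know of no earlier classification of this kind on either torus.

We answer both questions for all \emph{regular} families, a class defined by rotation equivariance and smoothness at the uniform distribution. It contains the von Mises, wrapped Cauchy, wrapped normal and cardioid families, together with both of their usual discretizations. We first show that closure under conditioning characterizes the families of \citet{JonesPewsey}, extended to complex values of the shape parameter. We then show that the marginals leave only the cardioid and the wrapped Cauchy on the continuous torus, and only the cardioid on a discrete torus. In particular, the bilinear form of the dependence factor in the BWG distribution is forced by closure.

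The proofs treat a family as a surface in a space of functions. Closure under conditioning makes a power of the density affine, to third order, along a complex curve through each point of this surface. An argument modelled on the classical flecnode criterion for ruled surfaces \citep[see][]{Katz} then identifies the family. Outside the cardioid case, closure of the marginals forces the Fisher information ellipse to have constant eccentricity, which is impossible on a finite circle.

Section~\ref{sec2} defines regular families and closed models. Section~\ref{sec3} treats conditioning, and Section~\ref{sec4} adds marginalization. Section~\ref{sec5} draws the consequences for dependence on a discrete torus, and Section~\ref{sec6} concludes. The appendices contain the proofs.

\section{Closed models for circular data}\label{sec2}

\subsection{Regular circular families}

We write a direction as $z=e^{i\theta}$. Let $\D_m$ be the group of $m$th roots of unity, and let $\D_\infty$ be the unit circle. Densities are taken with respect to the uniform distribution on $\D_m$, and $\av{\cdot}$ denotes the uniform average. Unless stated otherwise, $7\le m\le\infty$.

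\begin{definition}
A family $\{f_a\}$ of positive continuous densities on $\D_m$, indexed by an open disc in $\C$ centred at $0$, is \emph{regular} if
\begin{enumerate}
\item[(R1)] $f_{\omega a}(\omega z)=f_a(z)$ for all $\omega\in\D_m$;
\item[(R2)] $a\mapsto f_a$ is real analytic in the supremum norm and has nonzero derivative at $a=0$.
\end{enumerate}
\end{definition}

The argument of $a$ plays the role of a location and its modulus that of a concentration. By (R1), $f_0$ is uniform. The von Mises family is regular with $a=\kappa e^{i\mu}$. The cardioid, wrapped Cauchy and wrapped normal families are regular with $a$ the first trigonometric moment. For the last of these, note that the $k$th moment is $a^{k(k+1)/2}\bar a^{k(k-1)/2}$. A regular family on $\D_\infty$ remains regular when it is restricted to $\D_m$ and renormalized, or integrated over the arcs centred at the points of $\D_m$.

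To include models such as the BWG distribution, we allow fixed weights. A \emph{weight} is a positive continuous function with average one. Given regular families $\{f_a\}$ on $\D_{m_1}$ and $\{g_b\}$ on $\D_{m_2}$, and weights $u$ and $v$, put
\[
F_a(z)=\frac{u(z)f_a(z)}{\av{uf_a}},\qquad G_b(w)=\frac{v(w)g_b(w)}{\av{vg_b}}.
\]
The two families, the two weights and the two grid sizes may all differ.

\subsection{Closure under conditioning and marginalization}

A positive density $p$ of $(Z,W)$ on $\D_{m_1}\times\D_{m_2}$ is \emph{conditionally closed} if there are continuous functions $\alpha$ and $\beta$ such that
\[
Z\mid W=w\ \sim\ F_{\alpha(w)},\qquad W\mid Z=z\ \sim\ G_{\beta(z)}.
\]
Relative to a parameter pair $(a,b)$, let
\[
\varepsilon=\sup|\alpha-a|+\sup|\beta-b|,\qquad
\tau=\operatorname{diam}\alpha(\D_{m_2})+\operatorname{diam}\beta(\D_{m_1}).
\]
Thus $\varepsilon$ measures the distance from the product $F_aG_b$, and $\tau$ measures the dependence.

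\begin{definition}
The pair $(a,b)$ \emph{admits conditionally closed dependence} if there is a sequence of conditionally closed densities with $0<\varepsilon\to0$ and $\varepsilon=O(\tau)$. It \emph{admits closed dependence} if there is a sequence of conditionally closed densities with marginals $F_a$ and $G_b$ and with $0<\varepsilon\to0$.
\end{definition}

The first property holds in any model where $\alpha=a+\rho\dot\alpha+o(\rho)$ and $\beta=b+O(\rho)$ uniformly, for a dependence parameter $\rho$ and a nonconstant function $\dot\alpha$. The second says that independence is not an isolated point among closed distributions with the given marginals. Neither property restricts the form of the dependence.

\section{Closure under conditioning}\label{sec3}

\subsection{Jones--Pewsey families with complex shape}

For $\psi\in\C$, let $\phi_\psi(x)=\psi^{-1}\log(1+\psi x)$, using the principal logarithm, and let $\phi_0(x)=x$. We say that a regular family is of \emph{type} $\psi$ if, after an analytic change of parameter near $0$ that commutes with rotations,
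\begin{equation}\label{eq:type}
f_a(z)\ \propto\ \exp\{2\Re\phi_\psi(a\bar z)\}.
\end{equation}
The right-hand side is defined whenever $|\psi a|<1$.

For real $\psi\neq0$, the density \eqref{eq:type} is proportional to $\{1+r\cos(\theta-\mu)\}^{1/\psi}$ for some $r$ and $\mu$. This is the family of \citet{JonesPewsey} with shape $\psi$. Types $1$, $0$ and $-1$ are the cardioid, von Mises and wrapped Cauchy families. For real $\psi$, analyticity carries the description to every member of the family, because it says that $f_a^\psi$ (or $\log f_a$, if $\psi=0$) lies in $\operatorname{span}(1,z,\bar z)$. For nonreal $\psi$ the family is skew. Its limit as $|\psi a|\to1$ is a circular Jacobi weight, familiar in random matrix theory \citep{BNR}.

Any two families of type $\psi$ can be coupled. Put $s_a(z)=\bar z/(1+\psi a\bar z)$. For small $\rho$, consider
\begin{equation}\label{eq:couple}
p(z,w)\ \propto\ F_a(z)\,G_b(w)\exp\{2\Re\phi_\psi(\rho\, s_a(z)s_b(w))\}.
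\end{equation}
Since $\phi_\psi(a\bar z)+\phi_\psi(cs_a(z))=\phi_\psi((a+c)\bar z)$ for small $c$, this density is conditionally closed, with
\[
\alpha(w)=a+\rho s_b(w),\qquad \beta(z)=b+\rho s_a(z).
\]
Replacing $(b,w)$ by $(\bar b,\bar w)$ exchanges the types $\psi$ and $\bar\psi$. Hence families of conjugate types can also be coupled.

\subsection{Characterization}

Our first theorem shows that no other regular families can be coupled.

\begin{theorem}\label{th1}
Let $7\le m_1,m_2\le\infty$. For any two regular families and any weights, the following are equivalent.
\begin{enumerate}
\item[(i)] All pairs $(a,0)$ and $(0,b)$ near the origin admit conditionally closed dependence.
\item[(ii)] All pairs $(a,b)$ near the origin admit conditionally closed dependence.
\item[(iii)] For some $\psi\in\C$, the first family is of type $\psi$ and the second is of type $\psi$ or $\bar\psi$.
\end{enumerate}
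\end{theorem}
\noindent See Appendix~\ref{appA} for the proof.

The bivariate von Mises, bivariate wrapped Cauchy and BWG models thus belong to one scale of conditionally closed models, at $\psi=0,-1,1$. If one family is symmetric under reflection, then $\psi$ is real, and the theorem characterizes the original Jones--Pewsey families.

\section{Closure under marginalization and conditioning}\label{sec4}

\subsection{The discrete torus}

\begin{theorem}\label{th2}
Let $7\le m_1,m_2\le\infty$, with at least one of $m_1,m_2$ finite. For any two regular families and any weights, the following are equivalent.
\begin{enumerate}
\item[(i)] All pairs $(a,0)$ and $(0,b)$ near the origin admit closed dependence.
\item[(ii)] All pairs $(a,b)$ near the origin admit closed dependence.
\item[(iii)] Both families are cardioid, that is, of type $1$.
\end{enumerate}
\end{theorem}
\noindent See Appendix~\ref{appB} for the proof.

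The theorem excludes both discretizations of the von Mises, wrapped Cauchy and wrapped normal families, since each has a nonzero second harmonic. It also shows that no choice of weights can repair them.

\subsection{The continuous torus}

\begin{theorem}\label{th3}
Let $m_1=m_2=\infty$ and $u=v=1$. For any two regular families, conditions (i) and (ii) of Theorem~\ref{th2} are each equivalent to the following: both families are cardioid, or both are wrapped Cauchy.
\end{theorem}
\noindent See Appendix~\ref{appC} for the proof.

Table~\ref{tab1} collects the three classifications.

\begin{table}[ht]
\centering
\caption{Closure properties of regular families}\label{tab1}
\begin{tabular}{lccc}
\toprule
Family & Conditionally closed & Closed, continuous & Closed, discrete\\
\midrule
Cardioid ($\psi=1$) & yes & yes & yes\\
Wrapped Cauchy ($\psi=-1$) & yes & yes & no\\
Any other type $\psi\in\C$ & yes & no & no\\
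Any other regular family & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The failure on a grid can be numerically small. Restrict a Kato--Pewsey density $f_a(z)g_{\beta(z)}(w)$ to the grid. Averaging over $w\in\D_{m_2}$ multiplies $f_a(z)$ by
\[
\frac{1-|\beta(z)|^{2m_2}}{|1-\beta(z)^{m_2}|^2};
\]
see \citet{MardiaSriram} for this sum. The factor is close to one unless the conditional distributions are concentrated on the scale of the grid. Theorem~\ref{th2} says that no modification within regular families makes closure exact.
\end{remark}

\subsection{Coarse grids}

Some lower bound on the number of directions is needed. We give two examples, both with constant weights.

On $\D_4$, write $z=(x_1+ix_2)/(1+i)$ with $x_1,x_2=\pm1$. The von Mises distributions are exactly the positive distributions under which $x_1$ and $x_2$ are independent. Write $w$ similarly in terms of $y_1,y_2$. Coupling $x_1$ with $y_1$, and independently $x_2$ with $y_2$, gives closed dependence for all marginals.

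On $\D_6$, let $g_b$ be cardioid and let $f_a(z)=1+2\Re(a\bar z)+\Re(a^3)z^3$, which is not of any type. Put $y=\Im w$, so that $y^3=3y/4$. Given $a$, choose $c\ne0$ with $\Re(ac^2)=0$. Then $f_{a+\rho cy}(z)$ equals $f_a(z)$ plus $y$ times a function of $z$. It is therefore a conditionally closed density with marginals $f_a$ and $g_0$. Likewise, $g_b(w)f_{i\rho y/g_b(w)}(z)=g_b(w)+2\rho y\Im z$ is conditionally closed with marginals $f_0$ and $g_b$. So (i) does not imply (iii) in Theorems~\ref{th1} and~\ref{th2} when $m_1=m_2=6$.

\section{Dependence in closed models on a discrete torus}\label{sec5}

\subsection{Form of the dependence}

Theorem~\ref{th2} reduces closed models on a grid to weighted cardioids. Their joint distributions can be listed for any number $d$ of directions.

\begin{corollary}\label{co1}
Consider a positive density on $\D_{m_1}\times\dots\times\D_{m_d}$, with weights $u_1,\dots,u_d$. The conditional distribution of each coordinate given the others is a weighted cardioid if and only if
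\begin{equation}\label{eq:multi}
p(z_1,\dots,z_d)\ \propto\ u_1(z_1)\cdots u_d(z_d)\,K(z_1,\dots,z_d),
\end{equation}
where $K$ is affine in each pair $(\Re z_j,\Im z_j)$. All marginal and conditional distributions then have the form \eqref{eq:multi}, and the right-hand side has average $K(\av{u_1z_1},\dots,\av{u_dz_d})$.
\end{corollary}
\noindent See Appendix~\ref{appD} for the proof.

Suppose that $d=2$, $m_1=m_2$, and $K$ is unchanged by the rotations $(z,w)\mapsto(\omega z,\omega^\delta w)$ for a fixed $\delta=\pm1$. Then $K$ is a multiple of $1+\rho\cos(\theta_1-\delta\theta_2-\mu)$. With geometric weights and a suitable $\mu$, this is the model of \citet{DJM}.

\subsection{Strength of the dependence}

The maximal correlation $\rho_{\max}$ is the largest correlation between a function of $Z$ and a function of $W$. The coefficient $\rho_1^2\in[0,2]$ of \citet{JuppMardia} is the sum of the squared canonical correlations between $(\Re Z,\Im Z)$ and $(\Re W,\Im W)$.

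\begin{corollary}\label{co2}
Let $u=v=1$ and suppose that the conditions of Theorem~\ref{th2} hold. Put
\[
c=\tfrac12\sec(\pi/m_1)\sec(\pi/m_2).
\]
Every conditionally closed density satisfies $\rho_{\max}\le\sqrt c$. If its marginals are uniform, then $\rho_{\max}\le c$ and $\rho_1^2\le2c^2$.
\end{corollary}
\noindent See Appendix~\ref{appD} for the proof.

For 16 compass directions, the three bounds are below $0.721$, $0.520$ and $0.541$. The same argument applies to cardioids on the continuous torus, with $c=1/2$. In contrast, the Kato--Pewsey model with uniform marginals attains every value of $\rho_1^2$ in $[0,2)$. By Theorem~\ref{th3}, the wrapped Cauchy is the only regular family on the continuous circle that combines closure with arbitrarily strong dependence. On an unweighted grid with at least seven directions per circle, no regular family does so.

\section{Conclusion}\label{sec6}

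We have classified the regular circular families that support a closed bivariate model. For directions recorded in seven or more categories, the result leaves two options. Exact closure requires weighted cardioids, as in the BWG distribution, and without weights this limits the dependence. If closure of the marginals is given up, Theorem~\ref{th1} lists all families that can still serve as conditionals, and \eqref{eq:couple} couples them.

The classification does not cover families with more than two free parameters, or families that fail (R2). For example, the geometric distributions of \citet{DJM} enter here as fixed weights and not as a regular family. Closed models outside these hypotheses, and on irregularly spaced grids, remain to be classified.

\appendix

\section{Proof of Theorem~\ref{th1}}\label{appA}

Formula \eqref{eq:couple} shows that (iii) implies (ii), and (ii) contains (i). We assume (i) and prove (iii).

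\subsection{Notation}

Identify $a$ with the \emph{real point} $(a,\bar a)\in\C^2$, and extend analytic functions of $a$ holomorphically. A vector $\xi=(\xi_1,\xi_2)\in\C^2$ stands for $\xi_1\partial_a+\xi_2\partial_{\bar a}$, and $\dd^k$ denotes the $k$th derivative as a multilinear form. Error terms are uniform in $z$ and $w$. We write $\equiv$ for equality up to a term that does not depend on $z$.

Let $\ell(a)=\log f_a-\av{\log f_a}$, a function of $z$. By (R1), the coefficient of $a^j\bar a^k$ in its Taylor series is a multiple of $\bar z^{j-k}$. By (R2), the Fourier coefficient of $\bar z$ in $\ell(a)$ is a local diffeomorphism in $a$. It commutes with rotations, and we take it as the parameter. This changes $\varepsilon$ and $\tau$ by bounded factors. Since $m_1\geq7$, the functions $z^{-3},\dots,z^3$ are distinct characters, and
\begin{equation}\label{eq:jet}
\ell(a)=2\Re\big(a\bar z-\tfrac12\psi a^2\bar z^2+\kappa a^3\bar z^3\big)+O(|a|^4)
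\end{equation}
for some $\psi,\kappa\in\C$. Define $\tilde\ell,\tilde\psi,\tilde\kappa$ in the same way for the second family.

\subsection{A complex curve through each parameter value}

\begin{lemma}\label{le1}
Let $a$ be near $0$, and suppose that $(a,0)$ admits conditionally closed dependence. There are $\xi,\eta,\zeta\in\C^2$ with $\xi\ne0$, and a complex function $\sigma$ on $\D_{m_1}$, such that
\begin{equation}\label{eq:curve}
\ell(a+t\xi+t^2\eta+t^3\zeta)-\ell(a)\equiv t\sigma-\tfrac12\tilde\psi t^2\sigma^2+\tilde\kappa t^3\sigma^3+O(t^4).
\end{equation}
\end{lemma}

\begin{proof}
Take a member of the given sequence of densities. Factoring it in two ways gives
\begin{equation}\label{eq:two}
\ell(\alpha(w))(z)=\tilde\ell(\beta(z))(w)+A(w)+B(z),
\end{equation}
where $A$ and $B$ absorb the weights. Put $a_*=\av{\alpha}$. The coefficient of $\bar z$ in \eqref{eq:two} gives
\[
\alpha(w)-a_*=\av{z\,\tilde\ell(\beta(z))(w)}_z .
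\]
As $\beta=O(\varepsilon)$, the expansion \eqref{eq:jet} for $\tilde\ell$ yields, in $\C^2$,
\begin{equation}\label{eq:alpha}
\alpha(w)=a_*+\sum_{1\le|j|\le3}\delta_j\bar w^j+O(\varepsilon^4),\qquad |\delta_j|=|\delta_{-j}|=O(\varepsilon^{|j|}).
\end{equation}

Now compare the coefficients of $\bar w^j$ in \eqref{eq:two} for $j=1,2,3$. On the right they are, up to constants,
\[
\beta(z),\qquad -\tfrac12\tilde\psi\beta(z)^2+O(\varepsilon^4),\qquad \tilde\kappa\beta(z)^3+O(\varepsilon^4).
\]
On the left, substitute \eqref{eq:alpha} and expand about $a_*$. Apart from an error $O(\varepsilon^4)$, only terms involving $\delta_{j_1},\dots,\delta_{j_r}$ with $\sum|j_i|\le3$ occur. Such a term carries the factor $\bar w^{\sum j_i}$, and different values of $\sum j_i$ give different characters because $m_2\ge7$. If $\sum j_i=j$ and some $j_i$ is negative, the term is $O(\varepsilon^{j+2})$. Hence the coefficient of $\bar w^j$ equals the coefficient of $t^j$ in
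\[
\ell(a_*+t\delta_1+t^2\delta_2+t^3\delta_3),
\]
up to an error $O(\varepsilon^{j+1})$.

In particular, $\beta\equiv\dd\ell(\delta_1)+O(\varepsilon^2)$. Together with \eqref{eq:alpha}, this gives $\tau=O(|\delta_1|+\varepsilon^2)$. Since $\varepsilon=O(\tau)$, the ratio $|\delta_1|/\varepsilon$ is bounded away from zero. Pass to a subsequence along which $\delta_1/\varepsilon\to\xi\ne0$, $\delta_2/\varepsilon^2\to\eta$, $\delta_3/\varepsilon^3\to\zeta$, and $\av{\beta}/\varepsilon$ converges. Then $\beta/\varepsilon$ converges uniformly to a function $\sigma$. Divide the $j$th identity by $\varepsilon^j$ and use $a_*\to a$ to obtain \eqref{eq:curve}.
\end{proof}

The existence of such a curve is unaffected by an analytic change of parameter, or by adding a function of $a$ to $\ell$. Since $\ell$ is real at real points, complex conjugation gives another curve, with $(\tilde\psi,\tilde\kappa)$ replaced by their conjugates.

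The terms in $t$ and $t^2$ of \eqref{eq:curve} show that $\sigma\equiv\dd\ell(\xi)$ and
\begin{equation}\label{eq:second}
\dd^2\ell(\xi,\xi)+\tilde\psi\,\{\dd\ell(\xi)\}^2\in V_a:=\operatorname{span}(1,\partial_a\ell,\partial_{\bar a}\ell).
\end{equation}
At $a=0$, this reads
\[
(\tilde\psi-\psi)\xi_1^2\bar z^2+(\tilde\psi-\bar\psi)\xi_2^2z^2=0.
\]
Thus $\tilde\psi\in\{\psi,\bar\psi\}$. After conjugating if necessary, we may use \eqref{eq:curve} and \eqref{eq:second} with $\psi$ in place of $\tilde\psi$. It remains to show that the first family is of type $\psi$; the second is then of type $\tilde\psi$ by symmetry.

\subsection{Comparison with the family of type $\psi$}

Let $\ell_0(a)=2\Re\phi_\psi(a\bar z)$. Its coefficient of $\bar z$ is $a+O(|a|^6)$. Change the parameter once more, and add a function of $a$ to $\ell$, so that $\ell(a)$ and $\ell_0(a)$ have the same coefficients of $1$, $z$ and $\bar z$. This does not alter $\psi$ or $\kappa$. Let $N$ be the space of continuous complex functions in which these three coefficients vanish. Then $\ell-\ell_0$ takes values in $N$. If it is not zero near the origin, then
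\begin{equation}\label{eq:h}
\ell=\ell_0+h+O(|a|^{n+1}),
\end{equation}
where $h\ne0$ is a homogeneous polynomial of degree $n\ge3$ with values in $N$. The polynomial $h$ satisfies the equivariance in (R1) and is real at real points. The cubic part of $\ell-\ell_0$ is $2\Re\{(\kappa-\psi^2/3)a^3\bar z^3\}$.

For $a$ near $0$, the space $V_a$ is a complement of $N$. Fix $\xi$ with $|\xi|=1$. The coefficients of $t^2$ and $t^3$ in
\begin{equation}\label{eq:diff}
\ell(a+t\xi+t^2\eta+t^3\zeta)-\ell(a)-\phi_\psi(t\,\dd\ell(\xi))
\end{equation}
are
\begin{align*}
R_2&=\dd\ell(\eta)+\tfrac12\dd^2\ell(\xi,\xi)+\tfrac12\psi\{\dd\ell(\xi)\}^2,\\
R_3&=\dd\ell(\zeta)+\dd^2\ell(\xi,\eta)+\tfrac16\dd^3\ell(\xi,\xi,\xi)-\tfrac13\psi^2\{\dd\ell(\xi)\}^3.
\end{align*}
There is a unique $\eta$ for which $R_2$ lies in $N$ up to a constant, and then a unique $\zeta$ for which $R_3$ does. Call the resulting elements of $N$ the \emph{defects} $E_2(\ell)$ and $E_3(\ell)$. They depend on $a$ and $\xi$. For any other choice of $\eta$ and $\zeta$, the defect $E_2$ is still the projection of $R_2$ onto $N$ along $V_a$, and
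\begin{equation}\label{eq:E3}
E_3=O(\|R_2\|+\|R_3\|),
\end{equation}
where the norms may be taken modulo constants.

The first derivatives of $\ell$ and $\ell_0$ differ by $O(|a|^{n-1})$, and so do the two projections. Their higher derivatives differ by elements of $N$. Hence the two choices of $\eta$ differ by $O(|a|^{n-1})$, and
\begin{equation}\label{eq:pert}
\begin{aligned}
E_2(\ell)&=E_2(\ell_0)+\tfrac12\dd^2h(\xi,\xi)+O(|a|^{n-1}),\\
E_3(\ell)&=E_3(\ell_0)+\tfrac16\dd^3h(\xi,\xi,\xi)+O(|a|^{n-2}).
\end{aligned}
\end{equation}

\begin{lemma}\label{le2}
Uniformly for $a$ near $0$ and $|\xi|=1$,
\[
E_2(\ell_0)=\tfrac12(\psi-\bar\psi)\xi_2^2\{z^2+O(|a|)\},\qquad E_3(\ell_0)=O(|\psi-\bar\psi||\xi_2|^2).
\]
\end{lemma}

\begin{proof}
If $\psi=0$, then $\ell_0$ is linear and both defects vanish. Otherwise, write $s=s_a$, so that $\dd\ell_0(\xi)=\xi_1s+\xi_2\bar s$. We have $s\bar s=(1-\psi as)(1-\bar\psi\bar a\bar s)$, and therefore
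\begin{equation}\label{eq:circle}
s\bar s=c_0+c_1s+c_2\bar s,\qquad (c_0,c_1,c_2)=\frac{(1,-\psi a,-\bar\psi\bar a)}{1-|\psi a|^2}.
\end{equation}
By the implicit function theorem, the equations
\[
C(1+\psi^2c_0XY)=1,\qquad CX(1+\psi c_1Y)=t\xi_1,\qquad CY(1+\psi c_2X)=t\xi_2
\]
have an analytic solution with $C=1+O(t)$, $X=t\xi_1+O(t^2)$ and $Y=t\xi_2\{1+O(t)\}$. By \eqref{eq:circle},
\[
1+\psi t(\xi_1s+\xi_2\bar s)=C(1+\psi Xs)(1+\psi Y\bar s).
\]
Thus $\phi_\psi(t\,\dd\ell_0(\xi))\equiv\phi_\psi(Xs)+\phi_\psi(Y\bar s)$. On the other hand, the increment of $\ell_0$ along the curve $(a+X,\bar a+Y)$ is $\phi_\psi(Xs)+\phi_{\bar\psi}(Y\bar s)$. For this curve, the difference \eqref{eq:diff} is, up to constants,
\[
\phi_{\bar\psi}(Y\bar s)-\phi_\psi(Y\bar s)=\tfrac12(\psi-\bar\psi)Y^2\bar s^2+\tfrac13(\bar\psi^2-\psi^2)Y^3\bar s^3+O(t^4).
\]
Since $\bar s=z+O(|a|)$, the result follows from the description of $E_2$ and from \eqref{eq:E3}.
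\end{proof}

\subsection{A lemma on homogeneous polynomials}

The next lemma is a homogeneous, vector-valued form of the Monge--Salmon--Cayley criterion for ruled surfaces.

\begin{lemma}\label{le3}
Let $h\ne0$ be a homogeneous polynomial map of degree $n\ge3$ from $\C^2$ to a finite-dimensional complex vector space. Suppose that at every nonzero real point there is a vector $\xi\ne0$ with
\begin{equation}\label{eq:flec}
\dd^2h(\xi,\xi)=0,\qquad \dd^3h(\xi,\xi,\xi)=0.
\end{equation}
Then there is a constant vector $\xi^0\ne0$ such that $\dd^2h(\xi^0,\xi^0)=0$ everywhere.
\end{lemma}

\begin{proof}
Choose a scalar component $h_0$ and linear coordinates $(x,y)$ such that $\partial_y^2h_0$ is not identically zero. Choose a real point at which $\partial_y^2h_0\neq0$, and at which the discriminant of $\dd^2h_0$ is nonzero unless it vanishes identically. On a small ball about this point, the solutions of $\dd^2h_0(\xi,\xi)=0$ are the multiples of $(1,e)$, where $e$ is one of at most two holomorphic functions. One of these functions satisfies \eqref{eq:flec} on an open set of real points, and hence on the whole ball.

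Put $\xi=(1,e)$, $\nu=(0,1)$ and $k=\partial_xe+e\,\partial_ye$. Differentiating $\dd^2h(\xi,\xi)=0$ along $\xi$ gives $k\,\dd^2h(\xi,\nu)=0$. Suppose that $k$ is not identically zero. Then $\dd^2h(\xi,\nu)=0$ on the ball. Differentiating $\dd^2h(\xi,\xi)=0$ along $\nu$ now gives $\dd^3h(\xi,\xi,\nu)=0$. Differentiating $\dd^2h(\xi,\nu)=0$ along $\xi$ then gives $k\,\dd^2h(\nu,\nu)=0$. This contradicts the choice of coordinates.

Hence $k=0$. The integral curves of $\xi$ are therefore straight lines, and $h$ is affine on each of them. There is a point $P$ of the ball at which $P$ and $\xi^0=\xi(P)$ are linearly independent. Otherwise $n(n-1)h(P)=\dd^2h(P,P)$ would vanish on the ball. Write $h(P+t\xi^0)=A+tB$. Homogeneity gives $h(rP+t\xi^0)=r^nA+r^{n-1}tB$ for all $r$ and $t$, which proves the lemma.
\end{proof}

\subsection{Completion of the proof}

Suppose that \eqref{eq:h} holds with $h\neq0$. For each $a$ near $0$, take $\xi$ from Lemma~\ref{le1}, scaled so that $|\xi|=1$. By \eqref{eq:second}, $E_2(\ell)=0$. Lemma~\ref{le2} and \eqref{eq:pert} give
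\begin{equation}\label{eq:I}
(\psi-\bar\psi)\xi_2^2\{z^2+O(|a|)\}+\dd^2h(\xi,\xi)=O(|a|^{n-1}).
\end{equation}
In particular,
\begin{equation}\label{eq:small}
|\psi-\bar\psi||\xi_2|^2=O(|a|^{n-2}).
\end{equation}

If $n=3$, then $h=2\Re(ca^3\bar z^3)$ with $c\ne0$. The coefficients of $\bar z^3$ and $z^3$ in \eqref{eq:I}, together with \eqref{eq:small}, show that $ca\xi_1^2$ and $\bar c\bar a\xi_2^2$ are both $O(|a|^2)$. This is impossible because $|\xi|=1$. Hence $n\ge4$ and $\kappa=\psi^2/3$.

The same reasoning, applied to the pairs $(0,b)$, gives $\tilde\kappa=\tilde\psi^2/3$. The right-hand side of \eqref{eq:curve} is therefore $\phi_\psi(t\sigma)+O(t^4)$. Write $\sigma=\dd\ell(\xi)+c'$. Then
\[
\phi_\psi(t\sigma)\equiv\phi_\psi(t'\,\dd\ell(\xi)),\qquad t'=t/(1+\psi c't).
\]
Parametrizing the curve by $t'$ makes $R_2$ and $R_3$ constant. Thus $E_3(\ell)=0$. Lemma~\ref{le2}, \eqref{eq:pert} and \eqref{eq:small} now give
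\begin{equation}\label{eq:II}
\dd^3h(\xi,\xi,\xi)=O(|a|^{n-2}).
\end{equation}
Let $a$ tend to $0$ along any ray, and pass to a subsequence along which $\xi$ converges. We use the homogeneity of $h$ in two cases.

\emph{Case 1: $\psi$ is real.} Divide \eqref{eq:I} by $|a|^{n-2}$ and \eqref{eq:II} by $|a|^{n-3}$. In the limit we obtain \eqref{eq:flec} at every point of the ray. Lemma~\ref{le3} gives a constant vector $\xi^0$ with $\dd^2h(\xi^0,\xi^0)=0$ everywhere. By equivariance, the vector $(\omega\xi_1^0,\bar\omega\xi_2^0)$ has the same property for every $\omega\in\D_{m_1}$. That is,
\[
\omega^2(\xi_1^0)^2\,\partial_a^2h+2\xi_1^0\xi_2^0\,\partial_a\partial_{\bar a}h+\bar\omega^2(\xi_2^0)^2\,\partial_{\bar a}^2h=0.
\]
The characters $\omega^2$, $1$ and $\bar\omega^2$ are distinct, so each term vanishes. Hence $\partial_a^2h=0$ or $\partial_{\bar a}^2h=0$. Since $h$ is real at real points, both hold. This forces $n\le2$, a contradiction.

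\emph{Case 2: $\psi$ is not real.} By \eqref{eq:small}, $\xi_2\to0$. So \eqref{eq:II} gives $\partial_a^3h=0$, and reality gives $\partial_{\bar a}^3h=0$. As $n\ge4$, the only possible monomial in $h$ is $a^2\bar a^2$. By equivariance its coefficient is constant in $z$. It also lies in $N$, so it is zero, again a contradiction.

Therefore $\ell=\ell_0$ near the origin. \qed

\section{Proof of Theorem~\ref{th2}}\label{appB}

Assume (iii). Let $x(z)=\Re z-\av{u\Re z}$ and $y(w)=\Re w-\av{v\Re w}$. For small $\rho\ne0$, the density
\begin{equation}\label{eq:card}
F_a(z)G_b(w)+\rho\,u(z)v(w)x(z)y(w)
\end{equation}
has marginals $F_a$ and $G_b$. Its conditionals are weighted cardioids, whose parameters are nonconstant and tend uniformly to $a$ and $b$ as $\rho\to0$. This proves (ii), which contains (i).

For the converse, first note that near the origin closed dependence implies conditionally closed dependence. Indeed, $F_a$ is an average of the densities $F_{\alpha(w)}$, so $\|F_a-F_{\alpha(w)}\|=O(\tau)$ for every $w$. The map $a\mapsto F_a$ is bi-Lipschitz near $0$, so $\sup|\alpha-a|=O(\tau)$. The same holds for $\beta$.

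Under (i), Theorem~\ref{th1} therefore shows that the first family is of some type $\psi$ and the second of type $\psi$ or $\bar\psi$. Use the parametrization \eqref{eq:type}, and define
\[
e_1(a)=\frac{|\E(s_a-\E s_a)^2|}{\E|s_a-\E s_a|^2},
\]
with expectations under $F_a$. Define $e_2(b)$ in the same way for the second family. The real score vector $S$ of $F_a$ is the centred version of $2(\Re s_a,-\Im s_a)$. If $\lambda_1\ge\lambda_2$ are the eigenvalues of the Fisher information $I_1=\E SS^\top$, then
\[
e_1=\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2}.
\]
The values of $s_a$ are distinct points of a circle, so $I_1$ is nonsingular and $e_1<1$. The same is true of $e_2$.

\begin{lemma}\label{le4}
If $\psi\ne1$ and a pair $(a,b)$ near the origin admits closed dependence, then $e_1(a)=e_2(b)$.
\end{lemma}

\begin{proof}
Let $T$ be the score vector of $G_b$ and $I_2=\E TT^\top$. Regard $\Delta_1=\alpha-a$ and $\Delta_2=\beta-b$ as vectors in $\mathbb R^2$. Since the marginals are $F_a$ and $G_b$,
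\[
\frac{F_{\alpha(w)}(z)}{F_a(z)}=\frac{G_{\beta(z)}(w)}{G_b(w)}.
\]
Hence $\Delta_1(w)^\top S(z)=\Delta_2(z)^\top T(w)+O(\varepsilon^2)$. Multiply by $S(z)$ and integrate against $F_a$. Substitute the result back, multiply by $T(w)$ and integrate against $G_b$. With $M=I_1^{-1}\E(S\Delta_2^\top)=O(\varepsilon)$, these two steps give
\[
\Delta_1=MT+O(\varepsilon^2),\qquad \Delta_2=M^\top S+O(\varepsilon^2).
\]
By the definition of $\varepsilon$, the ratio $\|M\|/\varepsilon$ is bounded away from zero. Along a subsequence, $M/\varepsilon\to M_0\ne0$.

Write $s=s_a$. We have $\partial_as=-\psi s^2$ and $\partial_{\bar a}s=0$. By \eqref{eq:circle}, which also holds when $\psi=0$, the second derivative of $F_a$ in the direction $c\in\C$ satisfies
\[
\frac{\dd^2F_a(c,c)}{F_a}=(1-\psi)c^2s^2+(1-\bar\psi)\bar c^2\bar s^2\quad\text{modulo }\operatorname{span}(1,s,\bar s).
\]
The first derivatives of $F_a$, divided by $F_a$, lie in this span. The functions $1,s,\bar s,s^2,\bar s^2$ are linearly independent for $a$ near $0$. Expanding the identity $\E F_{\alpha(W)}=F_a$ to second order therefore gives
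\[
(1-\psi)\,\E(\alpha(W)-a)^2=O(\varepsilon^3),
\]
where the square is that of a complex number. As $\psi\ne1$, the matrix
\[
M_0I_2M_0^\top=\lim\varepsilon^{-2}\,\E\Delta_1\Delta_1^\top
\]
is a multiple of the identity. The multiple is positive, so $M_0$ is invertible. By symmetry, $M_0^\top I_1M_0$ is also a positive multiple of the identity. Thus $I_1$ is proportional to $(M_0M_0^\top)^{-1}$, and $I_2$ is proportional to $(M_0^\top M_0)^{-1}$. These two matrices have the same eigenvalues.
\end{proof}

We may assume that $m_1<\infty$. Suppose that $\psi\ne1$. Lemma~\ref{le4} gives $e_1(a)=e_2(0)<1$ for all $a$ near $0$. Formula \eqref{eq:type} defines $e_1^2$ as a real analytic function on the connected set $|\psi a|<1$. Hence $e_1$ is a constant less than one on this whole set.

If $\psi\ne0$, let $\psi a$ tend to a point $c$ of the unit circle with $-c\notin\D_{m_1}$. The probabilities of the $m_1$ directions converge to positive limits, and $s_a(z)\to\bar z/(1+c\bar z)$. These limiting values are distinct. They are also collinear, because
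\[
\Re\frac{c\bar z}{1+c\bar z}=\frac12.
\]
Hence $e_1\to1$.

If $\psi=0$, then $s_a=\bar z$. Take $a=te^{i\pi/m_1}$ with $t\to\infty$. Then $F_a$ converges to a distribution with exactly two atoms, at $1$ and $e^{2\pi i/m_1}$. Again $e_1\to1$.

Both cases are contradictions, so $\psi=1$. \qed

\section{Proof of Theorem~\ref{th3}}\label{appC}

The arguments of Appendix~\ref{appB} up to and including Lemma~\ref{le4} do not require a finite circle. Assume (i), and suppose that $\psi\neq1$. The density $G_0$ is uniform, so $e_2(0)=0$. Hence $e_1(a)=0$ for all $a$ near $0$. Expanding \eqref{eq:type} gives
\[
\E\bar Z=\bar a+O(|a|^3),\qquad \E\bar Z^2=\tfrac12(1-\bar\psi)\bar a^2+O(|a|^3),\qquad \E\bar Z^3=O(|a|^3).
\]
Since $s_a=\bar z-\psi a\bar z^2+O(|a|^2)$, we have $\E s_a=\bar a+O(|a|^2)$. Similarly, $s_a^2=\bar z^2-2\psi a\bar z^3+3\psi^2a^2\bar z^4+O(|a|^3)$ and $\E\bar Z^4=O(|a|)$. Therefore
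\[
\E(s_a-\E s_a)^2=-\tfrac12(1+\bar\psi)\bar a^2+O(|a|^3),
\]
and so $\psi=-1$.

Conversely, \eqref{eq:card} proves (ii) for cardioids. For the wrapped Cauchy family we recall the construction of \citet{KatoPewsey}. Let $(U,V)$ have density $(1-\rho^2)/|1-\rho U\bar V|^2$, with $0<\rho<1$. Put $Z=M_a(U)$ and $W=M_b(V)$, where $M_a(x)=(x+a)/(1+\bar ax)$. The map $M_a$ sends the wrapped Cauchy distribution with parameter $c$ to the one with parameter $M_a(c)$ \citep{McCullagh}. Thus the marginals have parameters $a$ and $b$, and the conditionals have parameters $M_a(\rho V)$ and $M_b(\rho U)$. Letting $\rho\to0$ proves (ii). \qed

\section{Proofs of Corollaries~\ref{co1} and~\ref{co2}}\label{appD}

\emph{Corollary~\ref{co1}.} The condition on the $j$th conditional says that $p/(u_1\cdots u_d)$, as a function of $z_j$, lies in $\operatorname{span}(1,z_j,\bar z_j)$. This holds for every $j$ exactly when the Fourier coefficients of the ratio are supported on $\{-1,0,1\}^d$, which is \eqref{eq:multi}. Fixing $z_j$ preserves this form. Averaging over $z_j$ replaces $z_j$ in $K$ by $\av{u_jz_j}$. \qed

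\medskip
\noindent\emph{Corollary~\ref{co2}.} Put $x=(\Re z,\Im z)^\top$ and $y=(\Re w,\Im w)^\top$. The convex hull of $\D_m$ contains the disc of radius $\cos(\pi/m)$. A cardioid density $1+r^\top x$ on $\D_m$ therefore has $|r|\le\sec(\pi/m)$. Since $\av{xx^\top}$ is half the identity, the Cauchy--Schwarz inequality bounds the total variation distance between two such densities by $\sec(\pi/m)/\sqrt2$.

A conditional expectation multiplies the oscillation of a function by at most the largest total variation distance between the conditional distributions. The finite-rank operator $\varphi\mapsto\E[\E\{\varphi(Z)\mid W\}\mid Z]$ thus multiplies oscillations by at most $c$. Its largest eigenvalue on functions of mean zero is $\rho_{\max}^2$. Hence $\rho_{\max}^2\le c$.

If the marginals are uniform, Corollary~\ref{co1} gives $p=1+x^\top Ry$ for a $2\times2$ matrix $R$. Positivity extends to the two convex hulls, so the operator norm of $R$ is at most $2c$. The canonical correlations are the singular values of $R/2$, and the larger one is $\rho_{\max}$. The remaining two bounds follow. \qed

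\end{document}
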